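\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times,float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newfloat{fexample}{thp}{lop}
\floatname{fexample}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\vecv}{\boldsymbol{v}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Sum Estimators for Coordinated Samples:\\ Competitiveness versus Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queries over sampled data are usually answered one item at a time: each item receives a nonnegative unbiased estimate and the estimates are added. The theory of monotone estimation looks for item estimators that are both \emph{competitive} (second moment always within a constant factor of the best possible) and \emph{admissible} (Pareto optimal in variance). What is reported, however, is the sum.

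We determine how far the two properties can be carried together from items to sums. The query is $L_p^p$, $p\ge1$, between two instances with values in $[0,1]$, under coordinated PPS sampling with independent seeds for different items. Let $n_p=\lceil(4p+1)/(2p-1)\rceil$. We show that \emph{every} sum of $n_p$ or more competitive item estimators is inadmissible among nonnegative unbiased estimators, and we construct a competitive item estimator whose sums over fewer than $n_p$ items are admissible. This is a Stein phenomenon for the unbiased estimation of a single number, and it sets in at five items for $L_1$ and at three for $L_2^2$. The loss is unbounded: the sum of $N$ copies of any competitive item estimator is dominated by an estimator whose variance on some data is smaller by a factor of $\Omega(N^2)$.
\end{abstract}

\section{Introduction}

A random sample of a large data set can answer queries that were not known when it was drawn. Many of these queries are sums, over items, of a nonnegative function of the item's values. The standard method is to design an estimator for one item and add up the results. We call this a \emph{sum estimator}. It is nonnegative and unbiased when its summands are, and its variance is the sum of theirs.

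Cohen~\cite{C14} abstracted the one-item problem as \emph{monotone estimation}, in which a uniform random seed controls how much of the item is seen. She judged nonnegative unbiased estimators by two criteria.
\begin{itemize}
\item \emph{Admissibility.} No other nonnegative unbiased estimator has at most the same variance on all data and smaller variance on some.
\item \emph{Competitiveness}~\cite{CK13}. On all data, the second moment is at most $c$ times the smallest that a nonnegative unbiased estimator can have on that data. We call an estimator \emph{competitive} if this holds for some finite $c$.
\end{itemize}
Cohen and Kaplan~\cite{CK13} showed that a constant ratio is attainable whenever finite variances are. The L$^*$ estimator of~\cite{C14}, proposed there as the default choice under both criteria, has ratio $4$. Follow-up work lowered the general bound to $3.375$, found problems that require $1.44$~\cite{C14b}, and specialized the constructions to distance queries~\cite{C14c}.

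All of these results compare an item estimator with other item estimators. An estimator of the sum is not obliged to treat the items separately, and so we ask:
\begin{quote}
Can the item estimator be chosen so that it is competitive and the resulting sum estimator is admissible?
\end{quote}

Classical sampling theory suggests that it can. The Horvitz--Thompson estimator~\cite{HT52} is a sum estimator, and Godambe and Joshi~\cite{GJ65} proved it admissible among all unbiased estimators of a total, for every population size (see also~\cite{R73}). Aronow and Lopatto~\cite{AL26} recently proved the same for a difference estimator on bounded values. Stein's paradox~\cite{S56}, in which admissible estimators for independent problems become inadmissible when combined, is usually stated for a vector of parameters and allows biased competitors. Its critical dimension is three for normal means and varies with the model and the loss~\cite{B80}. It does not occur with finite sample spaces~\cite{G82}, nor for the sample means of finite populations~\cite{J79}. We show that it does occur, for one sum and among unbiased estimators, in the main application of~\cite{C14}.

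\subsection*{Coordinated sampling and $L_p$ differences}

A \emph{data set} assigns to each of $N$ items a vector $\vecv^{(i)}\in[0,1]^2$, which holds its values in two instances. An item \emph{differs} if its two values are unequal. The items draw independent seeds $u_i$, uniform on $(0,1]$. Under coordinated Probability Proportional to Size (PPS) sampling, the outcome $S_i$ of item $i$ consists of $u_i$ and those entries of $\vecv^{(i)}$ that are at least $u_i$. For a fixed $p\ge1$, the query is
\[
L_p^p=\sum_{i=1}^N f(\vecv^{(i)}),\qquad f(\vecv)=|v_1-v_2|^p .
\]
An \emph{item estimator} is a nonnegative unbiased estimator $\hat f$ of $f$ from the outcome of one item. A sum estimator has the form $T=\sum_i\hat f_i(S_i)$, whereas a general estimator is a function of $(S_1,\dots,S_N)$. We say that $T'$ \emph{dominates} $T$ if its variance is at most that of $T$ on every data set.

\subsection*{Contributions}

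The answer to our question depends on the number of items. The critical number is
\begin{equation}\label{eq:np}
n_p=\left\lceil\frac{4p+1}{2p-1}\right\rceil=
\begin{cases}5&1\le p<5/4,\\ 4&5/4\le p<2,\\ 3&p\ge2.\end{cases}
\end{equation}

\medskip\noindent
\textbf{The lower bound:}
For $N\ge n_p$, every sum of competitive item estimators is inadmissible (Section~\ref{sec:lower}). It is dominated by a nonnegative unbiased estimator that has strictly smaller variance on \emph{every} data set in which at least $n_p$ items differ. The competitive ratios can be arbitrarily large, and each item can use its own estimator. The result therefore covers L$^*$, the $\alpha$L$^*$ and optimally competitive estimators of~\cite{C14b}, and any future improvement of them.

\medskip\noindent
\textbf{The staircase estimator:}
The number $n_p$ cannot be lowered. In Section~\ref{sec:stair} we construct a competitive item estimator whose sum over fewer than $n_p$ items is admissible, even against estimators that may be negative. For $L_1$, this estimator is admissible on one item, its sums over two, three and four items are admissible, and its sum over five items is not. We also show that competitiveness cannot be dropped from the lower bound: for $L_1$, the sum of the U$^*$ estimators of~\cite{C14} is admissible for every $N$. Example~\ref{ex:L1} lists these estimators.

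\medskip\noindent
\textbf{Customization at no cost:}
The order-optimal estimators of~\cite{CK11,C14} lower the variance on favored data and accept higher variance elsewhere. Starting from a sum of competitive estimators, a gain is available with no loss anywhere (Section~\ref{sec:custom}). For instance, fix a vector $\vecv^*$ with distinct entries in $(0,1)$. When all $N$ items equal $\vecv^*$, the sum of L$^*$ estimates has variance $\Theta(N)$. We construct a nonnegative unbiased estimator that dominates this sum and has variance $O(1/N)$ on that data set. The same holds for every competitive item estimator if the entries of $\vecv^*$ are close enough in ratio.

\begin{fexample}[t]
\small
Take $p=1$ and an item with values $a>b$. Write $t=1-b/a$ and $x=1-u/a$. Each estimator below is $0$ when nothing is sampled, $g(x)$ when only $a$ is sampled, and $r(t)$ when both values are.
\begin{center}
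\begin{tabular}{l|l|l|l|l}
estimator & $g(x)$ & $r(t)$ & competitive & sum over $N$ items\\ \hline
L$^*$~\cite{C14} & $-\ln(1-x)$ & $-\ln(1-t)$ & yes & inadmissible for $N\ge5$\\
$2$L$^*$~\cite{C14b} & $2x$ & $t$ & yes & inadmissible for $N\ge5$\\
staircase & see below & see~\eqref{eq:r} & yes & admissible exactly for $N\le4$\\
U$^*$~\cite{C14} & $1$ & $0$ & no & admissible for all $N$
\end{tabular}
\end{center}
The staircase has knots $\tau_1=1/64$ and $\tau_{k+1}=\tau_k^2$. It sets $g=4\tau_k$ on $[\tau_{k+1},\tau_k)$. On $[\tau_1,1)$, $g$ is the constant, about $1.015$, for which $\int_0^1g=1$.
\caption{Item estimators for the $L_1$ difference\label{ex:L1}}
\end{fexample}

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Estimators.}
For each fixed data set, an estimator must be a Borel function of the seeds. As in~\cite{C14}, no regularity in the data is required. An estimator that is almost surely nonnegative on every data set is identified with its positive part. Since all our estimators are unbiased, we may compare second moments in place of variances.

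\medskip\noindent\textbf{Normalized coordinates.}
Consider an item that differs. Let $a=\max(\vecv)$ and $t=1-\min(\vecv)/a\in(0,1]$, so that $f(\vecv)=a^pt^p$. The \emph{type} of the item consists of $a$ and the index of the larger entry. If $u>a$, the outcome is \emph{empty} and is the same as the outcome of the vector $(0,0)$. If $u\le a$, we say that the item is \emph{sampled} and set $x=1-u/a$. Conditioned on this event, $x$ is uniform on $[0,1)$. When $x<t$, the outcome is \emph{partial}: it shows the type and $x$, and is the same for all $t>x$. When $x\ge t$, the outcome is \emph{full} and also shows $t$.

\medskip\noindent\textbf{Reduced estimators.}
An item estimator vanishes almost surely when $f(\vecv)=0$. It therefore vanishes on almost all empty outcomes. Fix a type and write the estimate of a sampled item as $a^{p-1}h(x,t)$. Unbiasedness reads $\int_0^1h(x,t)\,dx=t^p$. On partial outcomes, $h(x,t)=g(x)$ for some function $g\ge0$. For $t<1$, the average of $h(\cdot,t)$ over the full outcomes is then
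\begin{equation}\label{eq:r}
r(t)=\frac{t^p-M(t)}{1-t},\qquad\text{where } M(t)=\int_0^tg(x)\,dx .
\end{equation}
The estimator is \emph{reduced} if $h(x,t)=r(t)$ on full outcomes. By Jensen's inequality, every item estimator is dominated by the reduced estimator with the same functions $g$. A reduced estimator is specified by choosing, for each type, any $g\ge0$ with
\begin{equation}\label{eq:feasible}
M(t)\le t^p\ \text{ for all }t,\qquad M(1)=1 .
\end{equation}
Its second moment is $a^{2p-1}C(t)$, where
\[
C(t)=\int_0^tg(x)^2\,dx+(1-t)\,r(t)^2
\]
and the last term is absent for $t=1$. Note that $C(t)$ is a convex function of $g$.

\medskip\noindent\textbf{Competitiveness.}
In these coordinates, competitiveness is a growth condition.

\begin{lemma}\label{lem:comp}
A reduced estimator is competitive if and only if there is $K\ge1$ such that $C(t)\le Kt^{2p}$ for all types and all $t\in(0,1]$.
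\end{lemma}
\begin{proof}
By Cauchy--Schwarz, every item estimator has $\int_0^1h(x,t)^2dx\ge t^{2p}$. The choice $g(x)=(p+1)x^p$ satisfies~\eqref{eq:feasible} and gives $r(t)=t^p$, so it has $C(t)\le(p+1)^2t^{2p}$. The optimal second moment thus lies between $a^{2p-1}t^{2p}$ and $(p+1)^2a^{2p-1}t^{2p}$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $p\ge1$ and $N\ge n_p$, and let $T=\sum_{i=1}^N\hat f_i(S_i)$, where each $\hat f_i$ is a competitive item estimator. There is a nonnegative unbiased estimator of $L_p^p$ that dominates $T$ and has strictly smaller variance on every data set in which at least $n_p$ items differ.
\end{theorem}

The basic move shifts part of an item's estimate from one dyadic range of $x$ to the next smaller one. This helps some data and can hurt data with smaller $t$. We make the move for all items at all small scales, with a size that depends on the other items, so that the first-order effects telescope. Competitiveness forces the sizes to decay with the scale, and with $n_p$ items they decay fast enough to absorb the second-order effects.

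We may assume that the $\hat f_i$ are reduced. Put $n=n_p$, and note that~\eqref{eq:np} gives
\begin{equation}\label{eq:exponent}
(n-1)(p-\tfrac12)\ge p+1 .
\end{equation}
Let $K$ be a constant for which Lemma~\ref{lem:comp} holds for all the $\hat f_i$. A \emph{scale} is an integer $k$ with $2^{-k}\le1/(4K)$. For each scale define
\[
s_k=2^{-k},\qquad I_k=[s_{k+1},s_k),\qquad \lambda_k=s_{k+2}^p/4 .
\]
For every item and type, Cauchy--Schwarz gives
\begin{equation}\label{eq:M}
M(t)\le\sqrt{t\,C(t)}\le\sqrt K\,t^{p+1/2},\qquad\text{and hence}\qquad r(t)\ge t^p/2\ \text{ for } t\le 1/(4K).
\end{equation}
In particular,
\begin{equation}\label{eq:rlow}
r(t)>2\lambda_k\qquad\text{for } t\in(s_{k+2},s_k].
\end{equation}
Call a scale $k$ \emph{low} for an item and a type if $g\le\lambda_k$ on a subset of $I_k$ of positive measure. When there are infinitely many low scales, the item can be improved by itself.

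\begin{lemma}\label{lem:low}
If infinitely many scales are low, then $g$ can be replaced by a nonnegative function that satisfies~\eqref{eq:feasible} and has strictly smaller $C(t)$ for every $t\in(0,1]$.
\end{lemma}
\begin{proof}
Fix a low scale $k$, write $\lambda=\lambda_k$, and let $E\subseteq I_k$ be a set of positive measure on which $g\le\lambda$. Let $z$ be the supremum of those $y<1$ for which $r>2\lambda$ on $[s_{k+1},y]$. By~\eqref{eq:rlow} and the continuity of $r$, we have $z>s_k$.

We claim that $g>2\lambda$ on a subset of $(s_k,z)$ of positive measure. Otherwise
\[
z^p-M(z)\ge s_k^p-M(s_k)-2\lambda(z-s_k)>2\lambda(1-z).
\]
If $z<1$, this says that $r(z)>2\lambda$, which by continuity contradicts the choice of $z$. If $z=1$, it contradicts $M(1)=1$. Hence there are $z'<z$ and a set $E'\subseteq(s_k,z')$ of positive measure on which $g>2\lambda$.

Let $\psi,\psi'$ be the uniform probability densities on $E,E'$, and let $\Psi,\Psi'$ be their distribution functions. The difference $\delta=\Psi-\Psi'$ satisfies $0\le\delta\le\Psi$. It vanishes outside $(s_{k+1},z')$, and $r>2\lambda$ on that interval. Replace $g$ by $g+\epsilon(\psi-\psi')$, which replaces $r(t)$ by $r(t)-\epsilon\delta(t)/(1-t)$ and leaves $M(1)$ unchanged. Both functions stay nonnegative for small $\epsilon>0$. The change in $C(t)$ is
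\[
2\epsilon\left[\int_0^tg\,(\psi-\psi')-r(t)\delta(t)\right]+\epsilon^2\left[\int_0^t(\psi-\psi')^2+\frac{\delta(t)^2}{1-t}\right].
\]
The first bracket is at most $\lambda\Psi(t)-2\lambda\Psi'(t)-2\lambda\delta(t)=-\lambda\Psi(t)$. The second is at most $\Psi(t)\big(1/|E|+1/|E'|+1/(1-z')\big)$. So for small $\epsilon$ the change is nonpositive for all $t$, and negative for $t\ge s_k$. We also take $\epsilon$ small enough that $g$ changes by at most $1$ at each point.

Finally, take a convex combination, with positive weights, of the functions obtained from all low scales. Each $t>0$ satisfies $t\ge s_k$ for some low $k$, and the lemma follows from the convexity of $C(t)$.
\end{proof}

In the remaining case the items must cooperate.

\begin{lemma}\label{lem:tele}
Let $N=n$. Fix a type for each item, and suppose that each item has only finitely many low scales for its type. Then $T$ can be changed, only on outcomes in which all items are sampled and have these types, so that it remains nonnegative and unbiased and its variance strictly decreases on every data set with these types.
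\end{lemma}
\begin{proof}
The outcomes in question occur only for data sets with the given types. Such a data set is described by $(t_1,\dots,t_n)\in(0,1]^n$. We condition on the event that all items are sampled, which has probability $\prod_ia_i>0$. The $x_i$ are then independent and uniform, and $T=\sum_ic_ih_i(x_i,t_i)$ with $c_i=a_i^{p-1}$. Constants in $O(\cdot)$ may depend on $p$, $K$ and the types, but not on the $t_i$, the $x_i$ or the scale. We use only scales $k\ge k_0$, where $k_0$ is large enough that $g_i>\lambda_k$ almost everywhere on $I_k$ for all $i$ and all $k\ge k_0$.

\smallskip\noindent\emph{The correction.}
Let $\psi_k$ be the uniform density on $I_k$, let $\Psi_k$ be its distribution function, and put $\delta_k=\Psi_{k+1}-\Psi_k$. Then $0\le\delta_k\le\Psi_{k+1}$, and $\delta_k$ vanishes outside $(s_{k+2},s_k)$. Let $w(x)=2\cdot\ind[x\ge1/2]$ and define
\[
\zeta_k(x,t)=\big(\psi_{k+1}(x)-\psi_k(x)\big)\ind[x<t]-\delta_k(t)\,w(x).
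\]
The functions $\psi_{k+1}$, $\psi_k$ and $w$ have disjoint supports, and so
\begin{equation}\label{eq:zeta}
\int_0^1\zeta_k\,dx=0,\qquad|\zeta_k|\le\frac4{s_k},\qquad
\int_0^1\zeta_k^2\,dx=\frac{\Psi_{k+1}(t)}{s_{k+2}}+\frac{\Psi_k(t)}{s_{k+1}}+2\delta_k(t)^2\le\frac{8\,\Psi_{k+1}(t)}{s_k}.
\end{equation}
Next define
\[
G_{i,k}=\int_0^{t_i}(g_i-\lambda_k)\,\psi_k,\qquad
W_{i,k}=\prod_{j<i}G_{j,k+1}\prod_{j>i}G_{j,k}.
\]
By the choice of $k_0$ and by~\eqref{eq:M}, we have $0\le G_{i,k}\le M_i(s_k)/s_{k+1}\le2\sqrt K\,s_k^{p-1/2}$. Together with~\eqref{eq:exponent}, this gives
\begin{equation}\label{eq:W}
0\le W_{i,k}=O(s_k^{p+1})=O(s_k\lambda_k).
\end{equation}
The new estimator is $T+\epsilon D$, where
\[
D=\sum_{k\ge k_0}\sum_{i=1}^nD_{i,k},\qquad
D_{i,k}=\frac{W_{i,k}}{c_i}\,\zeta_k(x_i,t_i)\prod_{j\ne i}w(x_j).
\]
When $x_j\ge1/2$, the outcome of item $j$ determines $\min\{t_j,1/2\}$, and with it every $G_{j,k}$ and $\delta_k(t_j)$. Hence $D$ is a function of the outcome. For each $i$, at most two of the $D_{i,k}$ are nonzero at any outcome. By~\eqref{eq:zeta} and~\eqref{eq:W}, $|D_{i,k}|=O(\lambda_k)$. The series thus converges uniformly, and $\E D=0$. This proves unbiasedness.

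\smallskip\noindent\emph{Nonnegativity.}
The term $D_{i,k}$ can be negative in two ways. Either $x_i\in I_k$ and $x_i<t_i$, and then almost surely $h_i=g_i(x_i)>\lambda_k$. Or $x_i\ge1/2$ and $\delta_k(t_i)>0$, and then $h_i=r_i(t_i)>\lambda_k$ by~\eqref{eq:rlow}. In both cases $|D_{i,k}|=O(h_i)$. The negative part of $D$ is therefore $O(T)$, and $T+\epsilon D\ge0$ for small $\epsilon$.

\smallskip\noindent\emph{Variance.}
For $j\ne i$ we have $\E[h_jD_{i,k}]=0$, by integrating over $x_i$ first. If $\delta_k(t_i)\neq0$, then $h_i=r_i(t_i)>\lambda_k$ on the support of $w$. Therefore
\begin{align*}
\E[TD_{i,k}]&=W_{i,k}\int_0^1h_i(x,t_i)\,\zeta_k(x,t_i)\,dx
\ \le\ W_{i,k}\int_0^{t_i}(g_i-\lambda_k)(\psi_{k+1}-\psi_k)\\
&=W_{i,k}\,(G_{i,k+1}-G_{i,k})-(\lambda_k-\lambda_{k+1})\,W_{i,k}\Psi_{k+1}(t_i).
\end{align*}
Let $P_k=\prod_iG_{i,k}$. Then $\sum_iW_{i,k}(G_{i,k+1}-G_{i,k})=P_{k+1}-P_k$. Since $P_k\to0$, these differences sum to $-P_{k_0}\le0$. Using $\lambda_k-\lambda_{k+1}\ge\lambda_k/2$, we obtain
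\[
2\,\E[TD]\le-\Lambda,\qquad\text{where }\Lambda=\sum_{k\ge k_0}\sum_{i=1}^n\lambda_kW_{i,k}\Psi_{k+1}(t_i)<\infty .
\]
At most $2n$ terms of $D$ are nonzero at once, so~\eqref{eq:zeta} and~\eqref{eq:W} give
\[
\E[D^2]\le2n\sum_{k,i}\E[D_{i,k}^2]=O\Big(\sum_{k,i}\frac{W_{i,k}^2\Psi_{k+1}(t_i)}{s_k}\Big)=O(\Lambda).
\]
For a small $\epsilon$ that does not depend on the $t_i$, it follows that $\E[(T+\epsilon D)^2]\le\E[T^2]-\epsilon\Lambda/2$. Every term of $\Lambda$ with $s_k\le\min_jt_j$ is positive, so the decrease is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $N=n$. Apply Lemma~\ref{lem:low} to each item and type with infinitely many low scales. This strictly lowers the variance of the sum on every data set in which some item has such a type, and changes nothing on other data sets. Then apply Lemma~\ref{lem:tele} to each $n$-tuple of the remaining types. Different tuples involve disjoint sets of outcomes and of data sets, so the changes do not interact.

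For general $N$, let $T_J$ be the estimator just constructed for a set $J$ of $n$ items. Let $\gamma_J\ge0$ be the amount by which it lowers the variance on the given data set. Choose $\lfloor N/n\rfloor$ disjoint $n$-sets $J$, add their estimators $T_J$, and add $\hat f_i$ for each leftover item. Let $T_1$ be the average of this estimator over all choices of the sets. By the independence of the items and the convexity of variance,
\begin{equation}\label{eq:gain}
\var[T]-\var[T_1]\ \ge\ \Big\lfloor\frac Nn\Big\rfloor\binom Nn^{-1}\sum_{|J|=n}\gamma_J .
\end{equation}
The right side is positive whenever at least $n$ items differ.
\end{proof}

\section{The Staircase Estimator}\label{sec:stair}

We now show that neither occurrence of $n_p$ in Theorem~\ref{thm:lower} can be replaced by a smaller number.

\begin{theorem}\label{thm:stair}
For each $p\ge1$ there is a competitive item estimator with the following property. Let $T$ be its sum over any number $N$ of items, and let $T'$ be an unbiased estimator of $L_p^p$, not necessarily nonnegative, that dominates $T$. Then $T'=T$ almost surely on every data set in which fewer than $n_p$ items differ. In particular, $T$ is admissible when $N<n_p$.
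\end{theorem}

The estimator is reduced and uses the same step function $g$ for all types. Near $0$, each step runs from the curve $4x^{p-1/2}$, the largest order of growth that competitiveness allows, to the curve $4x^p$, the order of growth of L$^*$. The knots therefore decrease doubly exponentially. Let
\[
q=\frac{2p}{2p-1}\in(1,2],\qquad\text{so that}\qquad 3q-1=\frac{4p+1}{2p-1}.
\]

\begin{lemma}\label{lem:construct}
There are knots $1=\tau_0>\tau_1>\cdots$ tending to $0$, and values $g_k$, such that setting $g=g_k$ on $[\tau_{k+1},\tau_k)$ defines a competitive reduced estimator and, with $r_k=r(\tau_k)$,
\begin{enumerate}
\item[(i)] $g_{k-1}>g_k>r_k$ for all $k\ge1$;
\item[(ii)] $\tau_{k+1}=\tau_k^q$, $\ g_k=4\tau_k^p$ and $r_k\le g_k/2$ for all large $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau=1/64$. The knots in $(0,\tau]$ are $\tau,\tau^q,\tau^{q^2},\dots$, and the step below such a knot $\tau_k$ has $g_k=4\tau_k^p=4\tau_{k+1}^{p-1/2}$. Thus $g(x)\le4x^{p-1/2}$ for $x<\tau$. For $t\le\tau$ it follows that $M(t)\le4t^{p+1/2}\le t^p/2$, that $r(t)\le2t^p$, and that $C(t)\le20\,t^{2p}$. This gives (ii).

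We extend $M$ to $[\tau,1]$ by finitely many linear pieces. Let $y\in(\tau,1]$ minimize the slope $(y^p-M(\tau))/(y-\tau)$. The minimum exists because $M(\tau)<\tau^p$. By convexity it is at least $p\tau^{p-1}>4\tau^p$, so $g$ increases at $\tau$. The line through $(\tau,M(\tau))$ with this slope stays on or below $t^p$ on $[\tau,1]$. If $y=1$, which is always so for $p=1$, let $M$ follow this line.

If $y<1$, the line is the tangent to $t^p$ at $y$. Choose $y=y_0<\dots<y_m=1$ with $y_{j+1}^{p-1}<2y_j^{p-1}$, and let $M$ on $[\tau,1]$ be the maximum of the tangents at these points. The slopes increase, and~\eqref{eq:feasible} holds. At the knot $z\in(y_j,y_{j+1})$ where two consecutive tangents meet,
\[
z^p-M(z)=py_{j+1}^{p-1}(y_{j+1}-z)-(y_{j+1}^p-z^p)\le p\,(y_{j+1}^{p-1}-y_j^{p-1})(y_{j+1}-z)<py_j^{p-1}(1-z).
\]
So $r(z)$ is smaller than the slope to the left of $z$, and (i) holds.

For $t>\tau$ we use $g\le g_0$ and $r(t)\le(1-M(t))/(1-t)\le g_0$ to get $C(t)\le g_0^2\le g_0^2\tau^{-2p}t^{2p}$. The estimator is competitive by Lemma~\ref{lem:comp}.
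\end{proof}

The main step concerns sampled items whose values $t_i$ are knots. It follows Blyth's method of approximating an estimator by Bayes estimators~\cite{B51}; for a product prior in the unbiased sampling setting, see also~\cite{AL26}. To reach the exact threshold we add a quadratic recursion between consecutive priors.

\begin{lemma}\label{lem:grid}
Let $1\le d<n_p$ and $c_1,\dots,c_d>0$. Let $x_1,\dots,x_d$ be independent and uniform on $[0,1)$, and let $H=\sum_ic_ih(x_i,t_i)$, where $h$ is the estimator of Lemma~\ref{lem:construct}. Let $D$ be a function of the $d$ outcomes. Suppose that whenever all the $t_i$ are knots, $\E D=0$ and $\E[(H+D)^2]\le\E[H^2]$. Then $D=0$ almost surely whenever all the $t_i$ are knots.
\end{lemma}
\begin{proof}
Put $r_0=g_0$ and $\Pi_0=\pi_0=1$, and for $k\ge1$ let
\[
\Pi_k=\Pi_{k-1}\,\frac{g_{k-1}-r_k}{g_k-r_k},\qquad\pi_k=\Pi_k-\Pi_{k-1}.
\]
By (i), $\pi_k>0$. The definition is equivalent to $\Pi_kg_k=\Pi_{k-1}g_{k-1}+\pi_kr_k$, and so
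\begin{equation}\label{eq:bayes}
g_k=\frac1{\Pi_k}\sum_{j\le k}\pi_jr_j .
\end{equation}
Let $\E_k$ denote expectation when the data are also random: $t_i=\tau_{J_i}$, where the $J_i$ are independent, and $\Pr[J_i=j]=\pi_j/\Pi_k$ for $0\le j\le k$. Let $Q_k=\E_k[D^2]$, which is finite.

We compute the conditional expectation of $r_{J_i}$ given all the outcomes. By independence, only the outcome of item $i$ matters. If it is full, the result is $r_{J_i}$. If it is partial with $x_i\in[\tau_{j+1},\tau_j)$ and $j\le k$, it tells us exactly that $J_i\le j$, and the result is $g_j$ by~\eqref{eq:bayes}. In both cases the result equals $h_i=h(x_i,t_i)$. What remains is the event $B_i=\{x_i<\tau_{k+1}\}$, on which the result is $g_k$ and $0\le h_i\le g_k$. Since $D$ has mean zero given the data, $\E_k[r_{J_i}D]=0$. Consequently,
\[
-\E_k[h_iD]=\E_k[(g_k-h_i)D\,\ind_{B_i}]\le g_k\sqrt{\tau_{k+1}}\ \E_k[D^2\ind_{B_i}]^{1/2}.
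\]
From now on $k$ is large. By (ii), $g_k\sqrt{\tau_{k+1}}=g_{k+1}$. The hypothesis gives $Q_k\le-2\,\E_k[HD]$, and therefore
\begin{equation}\label{eq:Q}
Q_k^2\le c\,g_{k+1}^2\max_i\E_k[D^2\ind_{B_i}],\qquad\text{where } c=4\Big(\sum_ic_i\Big)^2 .
\end{equation}
In particular $Q_k\le c\,g_{k+1}^2$, so $Q_k\to0$.

On $B_i$, the outcome of item $i$ is the same for all $J_i\le k+1$. We can thus replace the law of $J_i$ by its law under $\E_{k+1}$ without changing $\E_k[D^2\ind_{B_i}]$. Making the same replacement for any other item costs a factor of at most
\begin{equation}\label{eq:ratio}
\frac{\Pi_{k+1}}{\Pi_k}=\frac{g_k-r_{k+1}}{g_{k+1}-r_{k+1}}\le\frac{2g_k}{g_{k+1}}.
\end{equation}
Substituting in~\eqref{eq:Q}, we obtain the recursion
\begin{equation}\label{eq:rec}
Q_k^2\le c\,g_{k+1}^2\Big(\frac{2g_k}{g_{k+1}}\Big)^{d-1}Q_{k+1}.
\end{equation}

Suppose that $\E[D^2]>0$ for some tuple of knots. That tuple alone contributes $\Omega(\Pi_k^{-d})$ to $Q_k$, and $\Pi_k=O(2^k/g_k)$ by~\eqref{eq:ratio}. Let $\ell_k=\ln(1/g_k)$. By (ii), $\ell_{k+1}/\ell_k\to q$ and $k/\ell_k\to0$. Hence
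\[
\xi=\liminf_{k\to\infty}\frac{\ln(1/Q_k)}{\ell_k}\quad\text{satisfies}\quad0\le\xi\le d .
\]
Take negative logarithms in~\eqref{eq:rec}, divide by $\ell_k$, and pass to the lower limit. This yields
\[
2\xi\ge2q-(d-1)(q-1)+q\xi .
\]
Since $q\le2$ and $\xi\le d$, we get $(2-q)d\ge2q-(d-1)(q-1)$, which simplifies to $d\ge3q-1$. This contradicts $d<n_p$.
\end{proof}

It remains to handle empty outcomes and values of $t$ between knots. We use an induction in the style of Godambe and Joshi~\cite{GJ65}.

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Let $D=T'-T$. On every data set, $\E D=0$ and $\E[2TD+D^2]\le0$. Call a differing item \emph{aligned} if its $t$ is a knot, and \emph{unaligned} otherwise. The \emph{rank} of a data set is the number of aligned items plus twice the number of unaligned items. We show by induction on the rank that $D=0$ almost surely on data sets with fewer than $n_p$ differing items.

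Fix such a data set, with $d$ aligned items. Consider the family of data sets obtained by moving the $t_i$ of the aligned items to arbitrary knots, keeping their types and all other items fixed. All of these have the same rank. Let $\mathcal E$ be the event that every aligned item is sampled and every unaligned item has a full outcome. As a set of seeds, $\mathcal E$ is the same box throughout the family. It has positive probability, because $1$ is a knot and so unaligned items have $t<1$.

Outside $\mathcal E$, either a differing item has an empty outcome or an unaligned item has a partial outcome. In the first case, replacing that item by $(0,0)$ leaves all outcomes unchanged. In the second case, so does replacing its $t$ by $1$. Each replacement lowers the rank and creates no new differing item. By induction, $D=0$ almost surely outside $\mathcal E$, for each data set in the family. Therefore
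\begin{equation}\label{eq:cond}
\E[D\mid\mathcal E]=0,\qquad\E[2TD+D^2\mid\mathcal E]\le0 .
\end{equation}

Condition on $\mathcal E$. Then $T$ is a constant plus $H=\sum_{i\text{ aligned}}a_i^{p-1}h(x_i,t_i)$. Let $\bar D$ be the average of $D$ over the seeds of all items that are not aligned. It is a function of the outcomes of the aligned items, and it is the same function throughout the family. By~\eqref{eq:cond} and Jensen's inequality, $\E\bar D=0$ and $\E[2H\bar D+\bar D^2]\le0$. Lemma~\ref{lem:grid} gives $\bar D=0$. (If $d=0$, then $\bar D$ is a constant with mean zero.) Thus $\E[TD\mid\mathcal E]=0$, and~\eqref{eq:cond} forces $D=0$ almost surely on $\mathcal E$ as well.
\end{proof}

The same induction shows that Theorem~\ref{thm:lower} fails without competitiveness. For $p=1$, the U$^*$ estimator of~\cite{C14} is the reduced estimator with $g\equiv1$. It has $C(t)=t$, so it is not competitive.

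\begin{theorem}
For $p=1$, the sum of the U$^*$ estimators is admissible for every $N$.
\end{theorem}
\begin{proof}
Take $1$ as the only knot. Then $H$ is constant, so the hypotheses of Lemma~\ref{lem:grid} give $\E[D^2]\le0$ for every $d$. The induction above now applies with no bound on the number of differing items.
\end{proof}

\section{Customization at no cost}\label{sec:custom}

The gain in Theorem~\ref{thm:lower} may be small, but it is present on every data set with $n_p$ differing items. We spend it on a much larger gain for one chosen data set.

\begin{theorem}\label{thm:custom}
Let $p\ge1$, let $\hat f$ be a competitive item estimator, and let $T$ be its sum over $N$ items. Let $\vecv^*\in(0,1)^2$ have distinct entries, and suppose that $\hat f$ is not almost surely zero on the full outcomes of $\vecv^*$. There is a nonnegative unbiased estimator that dominates $T$ and has variance $O(1/N)$ on the data set in which all items equal $\vecv^*$. On this data set $T$ has variance $\Theta(N)$. The constants depend on $p$, $\hat f$ and $\vecv^*$.
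\end{theorem}

By~\eqref{eq:M}, the condition on $\vecv^*$ holds whenever its value of $t$ is at most $1/(4K)$. For L$^*$, which is positive on the full outcomes of every differing item, it always holds.

The proof uses a classical difference estimator~\cite{CSW76} centered at $\vecv^*$. Each item switches to it gradually as the \emph{other} items give evidence that almost all the data equal $\vecv^*$.

\begin{proof}
We may assume that $\hat f$ is reduced and that $N$ is large. Let $b=\min(\vecv^*)$ and $f^*=f(\vecv^*)$. Let $\rho>0$ be the estimate on the full outcomes of $\vecv^*$, which are those with $u\le b$. Let $\nu$ be the variance of $\hat f$ on $\vecv^*$. Empty outcomes have positive probability, so $\nu>0$. All estimates below are uniform over data sets.

\smallskip\noindent\emph{One item.}
Write $S(u,\vecv)$ for the outcome of $\vecv$ with seed $u$, and define
\[
e(u,\vecv)=\big(f^*-\hat f(S(u,\vecv))\big)\,\ind[S(u,\vecv)=S(u,\vecv^*)],\qquad
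\mu(\vecv)=\int_0^1e(u,\vecv)\,du .
\]
Then $\mu(\vecv^*)=0$ and $|\mu(\vecv)|\le\sqrt\nu$. An outcome with $u\le b$ determines $\mu(\vecv)$. Indeed, it shows whether $\vecv=\vecv^*$. If not, then $e(u',\vecv)=0$ for all $u'\le b$, and the outcomes for $u'>b$ can be computed from the one at hand. So
\[
\phi=e(u,\vecv)-\ind[u\le b]\,\mu(\vecv)/b
\]
is a function of the outcome, with $\E\phi=0$ and $\E[\phi^2]=O(1)$ for all $\vecv$. Put $\eta(\vecv)=2\,\E[\hat f\phi]+\E[\phi^2]$. Lemma~\ref{lem:comp} gives $\E[\hat f^2]\le K$, so $|\eta(\vecv)|\le\kappa$ for a constant $\kappa$. On $\vecv^*$ we have $\hat f+\phi=f^*$, and so $\eta(\vecv^*)=-\nu$.

\smallskip\noindent\emph{The switch.}
Fix a constant $A\ge\max\{4,\ 4\kappa/\nu,\ \sqrt\nu/(b\min\{\rho,f^*\})\}$. Give item $i$ the score $\sigma_i=0$ if $u_i>b$. If $u_i\le b$, let $\sigma_i=1$ when the item equals $\vecv^*$ and $\sigma_i=-A$ when it does not. The score is a function of the outcome. Let $Z=\sum_i\sigma_i$. Let $\chi(z)$ be $0$ for $z\le bN/4$, be $1$ for $z\ge bN/2$, and be linear in between. With $\chi_i=\chi(Z-\sigma_i)$, define
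\[
T_2=\sum_i\big(\hat f(S_i)+\chi_i\phi_i\big).
\]
This estimator is unbiased, because $\chi_i$ is independent of the outcome of item $i$.

It is also nonnegative. This is clear if all $\chi_i$ vanish. Otherwise $Z>bN/4-A>0$, so items of score $1$ are at least $A$ times as numerous as items of score $-A$. A summand of $T_2$ is at least $\min\{\rho,f^*\}$ for score $1$, at least $0$ for score $0$, and at least $-\sqrt\nu/b$ for score $-A$. The choice of $A$ makes the total nonnegative.

\smallskip\noindent\emph{The cost of the switch.}
Let $\beta$ be the maximum, over sets $J$ of at most two items, of $\Pr[\sum_{i\notin J}\sigma_i>bN/4-1]$. For $i\ne j$, let $\chi_{ij}=\chi(Z-\sigma_i-\sigma_j)$. Since $\phi_i$ and $\phi_j$ have mean zero, independence gives
\[
\E[\hat f(S_j)\chi_i\phi_i]=0,\qquad
\E[\chi_i\chi_j\phi_i\phi_j]=\E[(\chi_i-\chi_{ij})(\chi_j-\chi_{ij})\phi_i\phi_j].
\]
Both differences on the right are at most $4A/(bN)$ in absolute value. They vanish unless $Z-\sigma_i-\sigma_j>bN/4-1$, an event that is independent of items $i$ and $j$. The last expectation is therefore $O(\beta/N^2)$. Using $\chi_i^2\le\chi_i$, we obtain
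\begin{equation}\label{eq:cost}
\Delta:=\var[T_2]-\var[T]\le\sum_i\E[\chi_i]\,\eta(\vecv^{(i)})+O(\beta).
\end{equation}

\smallskip\noindent\emph{Paying for it.}
Let $n=n_p$, and let $T_1$ be the estimator from the proof of Theorem~\ref{thm:lower}, built with the same $n$-item estimator for every set $J$. Let $\Gamma=\var[T]-\var[T_1]\ge0$. If $m$ items equal $\vecv^*$, then~\eqref{eq:gain} gives $\Gamma\ge\gamma\lfloor N/n\rfloor\binom mn/\binom Nn$ for a constant $\gamma>0$. There are three cases.
\begin{itemize}
\item If $m<n$, then all $\chi_i$ vanish and $\Delta=0$.
\item If $m\ge n$ and $N-m>2N/A$, then $\E Z=b(m-A(N-m))\le-bN$. Hoeffding's inequality~\cite{H63} gives $\beta=e^{-\Omega(N)}$. Since $\E[\chi_i]\le\beta$, we get $\Delta\le e^{-\Omega(N)}$, whereas $\Gamma\ge\gamma N^{-n}$.
\item If $N-m\le2N/A$, then $m\ge N/2$ and $\sum_i\eta(\vecv^{(i)})\le-m\nu+(N-m)\kappa\le0$. Replacing each $\chi_i$ by $\chi(Z)$ changes the sum in~\eqref{eq:cost} by $O(1)$ and makes it nonpositive. So $\Delta\le O(1)$, whereas $\Gamma=\Omega(N)$.
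\end{itemize}
Hence there is $\theta=O(1/N)$, with $0<\theta<1$, such that $\Delta\le\theta\Gamma$ on every data set. The estimator $T_3=(1-\theta)T_2+\theta T_1$ is nonnegative and unbiased, and by convexity
\[
\var[T_3]\le\var[T]+(1-\theta)\Delta-\theta\Gamma\le\var[T].
\]

Finally, let all items equal $\vecv^*$. Then $T_2-Nf^*=\sum_i(1-\chi_i)(\hat f(S_i)-f^*)$. Also $\E[Z-\sigma_i]=b(N-1)$, so $\Pr[\chi_i<1]=e^{-\Omega(N)}$ by Hoeffding's inequality. Thus $\var[T_2]\le N^2\nu\,e^{-\Omega(N)}$, and
\[
\var[T_3]\le2\var[T_2]+2\theta^2\var[T_1]\le e^{-\Omega(N)}+2\theta^2N\nu=O(1/N).\qedhere
\]
\end{proof}

\section{Conclusion}

For $L_p^p$ queries with $p\ge1$ over coordinated PPS samples of two instances, competitive item estimators can have an admissible sum over $n_p-1$ items and no more. Beyond that number, one must either give up competitiveness or let the estimate depend on several items jointly.

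Our lower bound uses two features of the model. The seeds of different items are fully independent, whereas the variance formula for a sum estimator needs only pairwise independence. The domain also contains arbitrarily small relative differences, so the proof says nothing about a fixed finite domain. We have not optimized the constants, and we make no claim about the size of the gain on typical data.

Several questions remain. We do not know the critical number of items for $p<1$, or how to read it from the lower bound functions of a general monotone estimation problem. It would also be useful to have an explicit estimator of $L_1$ over many items that is both competitive and admissible. By Theorem~\ref{thm:lower}, it will not be a sum of competitive item estimators.

\end{document}
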